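# BQNG: A QUASI-NATURAL GRADIENT METHOD WITH NEAR-OPTIMAL REGRET AT NEARLY LINEAR COST FOR LOG-CONCAVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian mixture predicts almost as well as the best member of a parametric model, however badly the model is scaled, but it is expensive to compute. Methods based on the Fisher matrix are cheaper, yet they take quadratic time per sample and their guarantees deteriorate polynomially with the scale. This paper shows that, on long data streams, neither price has to be paid. We consider models with $n$ parameters whose negative log-likelihood is convex, and we assume no smoothness, strong convexity, or exp-concavity in the parameter. On any fixed sequence of $T$ samples, the proposed randomized method has regret $n$ times a polylogarithmic factor, both in expectation and with high probability. Each sample costs one gradient and logarithmically many model evaluations. The remaining work of the whole run is polynomial in $n$ and in the logarithms of $T$ and of the scale. Like the quasi-natural gradient method of He, Zheng, Zhou, and Chen, the method keeps a single random curvature term per minibatch, but this term is a Bregman divergence instead of a rank-one quadratic. As consequences, we obtain algorithms with near-optimal regret and nearly linear amortized time for logistic regression, softmax regression, and portfolio selection.

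**Key words.** natural gradient, online learning, logistic regression, universal portfolios, log-concave sampling

**AMS subject classifications.** 90C06, 90C25, 68W27, 68Q32

## 1. Introduction.

The performance of a learner that processes its data sequentially is commonly measured by the regret

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\ell(\hat h_t,z_t)-\sum_{t=1}^T f_t(u),\qquad f_t(\theta)=\ell(h(\theta,x_t),z_t).\tag{1.1}$$

In round $t$ the learner sees an input $x_t$, issues a prediction $\hat h_t$, and then sees the target $z_t$. It is compared with the prediction model $h(u,\cdot)$, where $u$ ranges over a convex body $\Theta\subset\mathbb R^n$. When the samples are independent and identically distributed, a regret bound $R$ gives a one-pass estimator with excess risk $R/T$.

Our main interest is the negative log-likelihood loss, for which predictions are distributions and

$$f_t(\theta)=-\log p_\theta(z_t|x_t).\tag{1.2}$$

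We call the model *log-concave* if these functions are convex. A basic example is logistic regression with $\|x_t\|\le1$ and $\|u\|\le B$. Poorly scaled features or a small margin can make $B$ exponentially large, so the dependence on $B$ shows how well a method handles ill-conditioning.

Three kinds of methods are available for this example. Gradient descent takes $O(n)$ operations per round and has regret $O(B\sqrt T)$ [31]. Second-order methods take order $n^2$ operations. Their regret is logarithmic in $T$, but exponential [10] or linear [14, 1] in $B$. Bayesian mixtures have regret $O(n\log(BT))$ [18, 8], but the implementations in [8, 7] take time polynomial in $B$ and $T$ in every round.

The natural gradient method [2] corrects the gradient by the inverse Fisher matrix, which makes it insensitive to the parameterization. He, Zheng, Zhou, and Chen [12] sought this benefit at the cost of a first-order method. Their quasi-natural gradient (QNG) method rests on the observation that the Fisher matrix of a whole minibatch has an unbiased estimate of rank one. The rate proved in [12] is, as its authors point out, no better than that of stochastic gradient descent. This leaves a basic question: can a method with first-order cost per sample have near-optimal statistical performance regardless of conditioning?

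We answer this question affirmatively for log-concave models. Let $\ell_0$ bound the loss of some default prediction; with $c$ possible targets the uniform distribution gives $\ell_0=\log c$. Let $\Omega$ bound the variation of the linearized losses over $\Theta$; in logistic regression $\Omega=O(B)$. Our Bregman quasi-natural gradient (BQNG) method satisfies

$$\mathbb E\,\mathrm{Reg}_T(u)=O\Big(n\big(\ell_0^2+\log(2n)\log^2T\big)\log(\Omega T)\Big)\tag{1.3}$$

on every fixed sequence. A bound with two more logarithmic factors holds with high probability. If $\ell_0$ is at most logarithmic and evaluating the model and its gradient costs $O(n)$, the total running time is

$$O\big(nT\log(n\Omega T)\big)+\mathrm{poly}\big(n,\log(\Omega T)\big).\tag{1.4}$$

Table 1 compares these bounds with earlier ones. To our knowledge, no previously published method for logistic regression has both regret and time per round polylogarithmic in $B$ and $T$, even with an arbitrary polynomial dependence on $n$.

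TABLE 1. *Binary logistic regression. Constants and some lower-order terms are omitted.*

| Method | Regret | Amortized time per round |
|---|---|---|
| Gradient descent [31] | $B\sqrt T$ | $n$ |
| Online Newton step [10, 29] | $e^Bn\log T$ | $n^2$ |
| AIOLI, FOLKLORE [14, 1] | $Bn\log(BT)$ | $n^2$ |
| Bayesian mixture [18, 8, 7] | $n\log(BT)$ | $\mathrm{poly}(n,B,T)$ |
| BQNG (in expectation) | $n\log n\,\log^2T\,\log(BT)$ | $n\log(nBT)+\mathrm{poly}(n,\log (BT))/T$ |

The method combines three ideas. First, the rank-one quadratic of QNG is replaced by the Bregman divergence of one sampled example, which remains a valid estimate arbitrarily far from the current point. Second, inside a minibatch the learner mixes a few fixed models, and the minibatch ends only when a potential function is sure to have grown by more than the loss incurred. Third, once many minibatches have ended, the learner is ahead of every comparator, and it spends this lead on restarting at a coarser resolution. As a result, only about $n$ minibatches are ever needed.

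The result is a statement about complexity. Its constants are large and the polynomial in (1.4) has high degree, so the amortized cost is nearly linear only when $T$ exceeds a polynomial in $n$. The data must not depend on the random choices of the learner.

Section 2 defines the method and bounds its cost. Section 3 proves the regret bounds, and section 4 applies them. Related work is discussed in section 5, and section 6 concludes.

*Notation.* We write $\|a\|_\Sigma^2=\langle a,\Sigma a\rangle$. The oscillation of a function is the difference between its maximum and minimum on $\Theta$. Logarithms are natural unless a base is shown. Running times count operations on real numbers, including $\exp$, $\log$, and drawing a uniform random number. Throughout, $T\ge2$ and $\Omega\ge2$.

## 2. Algorithm definition.

Given a center $\theta_0\in\Theta$, we split each loss as

$$f_t(u)=f_t(\theta_0)+\Gamma_t(u)+D_t(u),\qquad \Gamma_t(u)=\langle\nabla f_t(\theta_0),u-\theta_0\rangle,\tag{2.1}$$

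where $\nabla f_t$ denotes a subgradient. The remainder $D_t$ is a Bregman divergence. It is convex and nonnegative. For a set $\mathcal S$ of rounds, define

$$F_{\mathcal S}=\sum_{t\in\mathcal S}f_t,\qquad\Gamma_{\mathcal S}=\sum_{t\in\mathcal S}\Gamma_t,\qquad D_{\mathcal S}=\sum_{t\in\mathcal S}D_t,\qquad\Lambda_{\mathcal S}=F_{\mathcal S}(\theta_0)+\Gamma_{\mathcal S}.\tag{2.2}$$

The affine function $\Lambda_{\mathcal S}$ is cheap to store exactly, so only $D_{\mathcal S}$ has to be compressed.

In softmax regression, $D_t(u)$ is the Kullback–Leibler divergence between $p_{\theta_0}(\cdot|x_t)$ and $p_u(\cdot|x_t)$, and its Hessian at $\theta_0$ is the Fisher matrix of the input $x_t$. The estimator of [12] therefore amounts to replacing $D_{\mathcal S}(u)$ by $\frac12\langle v,u-\theta_0\rangle^2$ for a random vector $v$. However, the divergence grows only linearly far from $\theta_0$, and a quadratic can overestimate it by a factor of order $B$. We keep one random term per minibatch, but take it to be a multiple of a single $D_t$.

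The compressed minibatch losses add up to a convex function $L$ on $\Theta$. With it we associate the log-concave density

$$\pi(u)\propto\exp(-\beta L(u)/\lambda),\qquad u\in\Theta,\tag{2.3}$$

where $\beta$ is fixed and the *resolution* $\lambda\ge1$ is occasionally doubled. The covariance of $\pi$ plays the role of the inverse Fisher matrix. Indeed, suppose that $L$ is a quadratic on $\mathbb R^n$ with Hessian $V$ and minimizer $\theta_0$. Adding $\langle g,u-\theta_0\rangle+\frac12\langle v,u-\theta_0\rangle^2$ then moves the mean of $\pi$ to $\theta_0-(V+vv^\top)^{-1}g$. This is a QNG step with a running sum in place of the moving average.

### 2.1. Minibatch iteration.

At the start of a minibatch, the center $\theta_0$ is set to the average of $M$ independent samples from $\pi$. We then draw $m$ further independent samples $\xi_1,\dots,\xi_m$ and contract them toward the center to obtain the *probes*

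$$\theta_i=\theta_0+(\xi_i-\theta_0)/\rho,\qquad i=1,\dots,m.\tag{2.4}$$

All these points lie in $\Theta$ and stay fixed during the minibatch. If $\mathcal S$ is the set of rounds already processed in it, the next prediction is

$$\hat h_t=\frac1Th_0+\Big(1-\frac1T\Big)\sum_{i=0}^mw_i\,h(\theta_i,x_t),\qquad w_i=\frac{\bar w_ie^{-F_{\mathcal S}(\theta_i)}}{\sum_{k=0}^m\bar w_ke^{-F_{\mathcal S}(\theta_k)}}.\tag{2.5}$$

Here $h_0$ is the default prediction, $\bar w_0=1/2$, and $\bar w_i=1/(2m)$ for $i\ge1$.

The samples $\xi_i$ also measure the size of functions. Let $Q(\varphi)$ be the $(m/4)$th largest of the numbers $\varphi(\xi_1),\dots,\varphi(\xi_m)$. The curvature score of round $t$ is

$$s_t=\begin{cases}Q(D_t)&\text{if }Q(D_t)\ge1/T,\\0&\text{otherwise.}\end{cases}\tag{2.6}$$

The minibatch ends when one gradient is large, when enough curvature has accumulated, or when the sum of the gradients is large. Algorithm 2.1 gives the three tests and the convex function returned in each case. The parameter $\kappa\ge1$ sets the factor by which the curvature is deliberately underestimated.

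---

**Algorithm 2.1** *Minibatch*$(L,\lambda)$

1. Draw $\theta_0$ and $\xi_1,\dots,\xi_m$ using (2.3), form the probes (2.4), and set $\mathcal S=\emptyset$.
2. **For** each new round $t$:
   - Predict by (2.5), observe $z_t$, compute $s_t$, and add $t$ to $\mathcal S$.
   - *Steep exit.* **If** $Q(\Gamma_t)\ge70\kappa\rho\lambda$, **return** $\Lambda_{\mathcal S\setminus\{t\}}+\max\{0,\Gamma_t\}$.
   - *Curved exit.* **Else if** $\sum_{r\in\mathcal S}s_r\ge60\kappa\lambda$, draw $\tau\in\mathcal S$ with probability proportional to $s_\tau$ and **return** $\Lambda_{\mathcal S}+(60\lambda/s_\tau)D_\tau$.
   - *Drift exit.* **Else if** $Q(-\Gamma_{\mathcal S})\ge70\kappa\rho\lambda$, **return** $\Lambda_{\mathcal S}$.

---

If the data run out before an exit is taken, we call the minibatch *unfinished* and regard $\Lambda_{\mathcal S}$ as its output.

### 2.2. Implementation and computational cost.

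We use two published results on log-concave densities.

*Fact 1* (Lovász and Vempala [21, 22]). Let $\Theta$ be given by a membership oracle and by concentric inner and outer balls whose radii have ratio at most $\Omega$. Let $\varphi$ be convex on $\Theta$ with oscillation at most $W$, where $W\ge2$. Then one can generate a point of $\Theta$ whose law is within total variation distance $\varepsilon$ of the density proportional to $e^{-\varphi}$, using $\mathrm{poly}(n,\log(\Omega W/\varepsilon))$ evaluations of $\varphi$, membership tests, and operations.

*Fact 2* (Klartag [19]). There is a universal constant $C_0\ge2$ such that the following holds with $\psi=C_0\sqrt{\log(2n)}$. If $\pi$ is a log-concave density on $\mathbb R^n$ with identity covariance and $\pi(K)\ge1/2$, then the points at distance more than $r$ from $K$ have measure at most $e^{-r/\psi}$.

Fact 2 is the usual integrated form of the isoperimetric inequality proved in [19]. The parameters of the method are

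$$\begin{gathered}\rho=\ell_0+21\psi\log(100T),\qquad\sigma=2800\kappa\rho,\qquad\beta=\frac1{6\sigma^2},\\ R=6+\frac n\beta\log(121\Omega T^2),\qquad l=\lceil2R\rceil,\qquad J=\lceil\log_2T\rceil.\end{gathered}\tag{2.7}$$

Further, $m$ is the smallest multiple of 4 with

$$m\ge1250\log\big(T^2(\rho+2\Omega)(2n+6T+2)\big),\tag{2.8}$$

and $M=\lceil24n\sigma^2m\rceil$. Samples are generated by Fact 1 with $\varepsilon=e^{-m}/(M+m)$. Algorithm 2.2 is the complete method. We call one pass through its outer loop an *epoch*.

---

**Algorithm 2.2** BQNG method

**Require:** horizon $T$, bounds $\ell_0$ and $\Omega$, parameter $\kappa\ge1$

1. **For** $j=0,1,\dots,J-1$:
   - Set $\lambda=2^j$ and $L=0$.
   - **Repeat** $l$ times: $L\leftarrow L+\textit{Minibatch}(L,\lambda)$.
2. Predict $h_0$ in all remaining rounds.

---

We now count the work. By the definition of $\Omega$ (Assumption 2 below), each $\Gamma_t$ has oscillation at most $\Omega$, and

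$$0\le D_t(u)\le\langle\nabla f_t(u)-\nabla f_t(\theta_0),u-\theta_0\rangle\le2\Omega.\tag{2.9}$$

A selected score $s_\tau$ is at least $1/T$, and there are at most $T$ minibatches. Hence, at all times,

$$\text{the oscillation of }L/\lambda\text{ is at most }\Omega T+120\Omega T^2\le121\Omega T^2.\tag{2.10}$$

Within a minibatch we maintain $\Lambda_{\mathcal S}$, the sum of the scores, and the numbers $F_{\mathcal S}(\theta_i)$ and $\Gamma_{\mathcal S}(\xi_i)$. The index $\tau$ is drawn by weighted reservoir sampling, so the minibatch itself is not stored. The function $L$ consists of an affine part and at most $l$ further terms, each described by an affine function and at most one example. Finally, at most $Jl$ minibatches are opened, and each needs $M+m$ samples. Fact 1 and (2.10) give the following bounds, which hold for every outcome of the random choices.

PROPOSITION 2.1. *Each round of BQNG uses one subgradient, $O(m)$ evaluations of $h$ and $f_t$, one convex combination of $m+2$ predictions, and $O(mn)$ operations, where $m=O(\log(n\Omega T(1+\ell_0)))$. All other work in the entire run amounts to $\mathrm{poly}(n,\kappa,\ell_0,\log(\Omega T))$ loss evaluations, membership tests, and operations. At most $O(l)$ examples are stored at any time.*

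## 3. Convergence.

This section shows that the regret of BQNG is essentially bounded by the number $R$ in (2.7). We begin with three properties of log-concave densities, which do not involve the data.

LEMMA 3.1. *Let $\pi$ be a log-concave density with mean $\mu$ and covariance $\Sigma$, let $\|\theta_0-\mu\|_{\Sigma^{-1}}\le1/\sigma$, and let $\Gamma(u)=\langle a,u-\theta_0\rangle$.*

(a) *We have $\pi(\Gamma\ge\|a\|_\Sigma/20)\ge0.3$.*

(b) *If $K$ is closed and convex, $\pi(K)\ge0.73$, and $\xi\sim\pi$, then $\theta_0+(\xi-\theta_0)/\rho\in K$ with probability at least $1-1/(100T)$.*

(c) *Suppose that $\|a\|_\Sigma\le\sigma$ and that a function $N\ge0$ satisfies $\pi(N\ge y)\ge0.23$ for some $y\in[0,1/\beta]$. Then*

$$-\frac1\beta\log\mathbb E_\pi e^{-\beta(\Gamma+N)}\ge\frac y{10}-2.$$

*Proof.* See Appendix A. ∎

Part (b) is the reason one example per minibatch suffices. At a typical probe, every $D_t$ is bounded by a value that $D_t$ reaches on a constant fraction of $\pi$. So if curvature harms the probes, a single rescaled $D_t$ is large on a constant fraction of $\pi$, and part (c) turns this into progress.

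The following assumptions are in force from now on.

*Assumption 1.* Predictions lie in a convex set $\mathcal H$. The loss $\ell$ is nonnegative, and $h\mapsto e^{-\ell(h,z)}$ is concave on $\mathcal H$ for each $z$. A known $h_0\in\mathcal H$ satisfies $\ell(h_0,z)\le\ell_0$ for all $z$.

*Assumption 2.* Each $f_t$ is finite and convex on $\Theta$. A fixed choice of subgradients satisfies $|\langle\nabla f_t(\theta),u-u'\rangle|\le\Omega$ for all $\theta,u,u'\in\Theta$.

*Assumption 3.* The convex body $\Theta$ is given as in Fact 1.

*Assumption 4.* The sequence $(x_t,z_t)_{t=1}^T$ is arbitrary but fixed before the run.

Assumption 1 concerns the prediction and not the parameter. Its concavity requirement is automatic for the log-likelihood loss, since $e^{-\ell(h,z)}=h(z)$ is linear in $h$. Writing $\hat\ell_t=\ell(\hat h_t,z_t)$, we obtain from (2.5)

$$e^{-\hat\ell_t}\ge\frac{e^{-\ell_0}}T+\Big(1-\frac1T\Big)\sum_{i=0}^mw_ie^{-f_t(\theta_i)},\qquad\text{and hence}\qquad\hat\ell_t\le\ell_0+\log T\le\rho.\tag{3.1}$$

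Consider a minibatch that starts in round $t_0$, and let $\mu,\Sigma$ be the mean and covariance of its density $\pi$. Use its center to define $\Gamma_t$ and $D_t$ for all $t\in[t_0,T]$, including rounds after the minibatch has ended. We call the minibatch *reliable* if the following hold:

- (R1) $\|\theta_0-\mu\|_{\Sigma^{-1}}\le1/\sigma$.
- (R2) For all $t\in[t_0,T]$ and all $\varphi\in\{D_t,\ \Gamma_t,\ -\Gamma_{\{t_0,\dots,t\}}\}$, we have $\pi(\varphi\ge Q(\varphi))\ge0.23$ and $\pi(\varphi\le Q(\varphi))\ge0.73$.
- (R3) At least $0.97m$ of the probes satisfy $D_t(\theta_i)\le Q(D_t)$ for all $t\in[t_0,T]$ simultaneously.

LEMMA 3.2. *The event $\mathcal E$ that all minibatches are reliable has probability at least $1-1/(T(\rho+2\Omega))$.*

*Proof.* See Appendix B. ∎

Within an epoch of resolution $\lambda$, we measure progress by the potential

$$\Psi(L)=-\frac\lambda\beta\log\left(\frac1{\operatorname{vol}\Theta}\int_\Theta e^{-\beta L(u)/\lambda}\,du\right).\tag{3.2}$$

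LEMMA 3.3. *Let a reliable minibatch start from $L$, consist of the rounds $\mathcal S$, and have output $\hat F$. If it ends by one of the three exits, then*

$$\Psi(L+\hat F)-\Psi(L)\ge\sum_{t\in\mathcal S}\hat\ell_t+\lambda.\tag{3.3}$$

*If it is unfinished, then* (3.3) *holds with $-5\lambda$ in place of $+\lambda$.*

*Proof.* See Appendix C. ∎

Thus every completed minibatch leaves a surplus of $\lambda$, whatever the data are. This leads to the main result.

THEOREM 3.4. *Under Assumptions* 1–4, *BQNG with $\kappa=1$ satisfies, for every $u\in\Theta$,*

$$\mathbb E\,\mathrm{Reg}_T(u)\le R+1\le C\,n\big(\ell_0^2+\log(2n)\log^2T\big)\log(\Omega T),\tag{3.4}$$

*where $C$ is a universal constant.*

*Proof.* The second inequality follows from (2.7). We prove the first for every $\kappa\ge1$.

Fix $u\in\Theta$ and put $W=121\Omega T^2$. By convexity and (2.10), we have $L/\lambda\le L(u)/\lambda+1$ on the set $u+(\Theta-u)/W\subset\Theta$, whose volume is $W^{-n}\operatorname{vol}\Theta$. Therefore

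$$\Psi(L)\le L(u)+\lambda\Big(1+\frac n\beta\log W\Big)=L(u)+\lambda(R-5).\tag{3.5}$$

Suppose that $\mathcal E$ occurs. Let $A_j$ be the loss of the learner in epoch $j$, and let $L_j$ be the sum of the outputs of the minibatches in that epoch. We sum (3.3) over the epoch and use $\Psi(0)=0$ and (3.5). A complete epoch contains $l\ge2R$ completed minibatches, and an incomplete one contains at most one unfinished minibatch. This gives

$$A_j-L_j(u)\le\begin{cases}-2^jR&\text{if epoch }j\text{ is complete},\\ \phantom{-}2^jR&\text{otherwise.}\end{cases}\tag{3.6}$$

Next we compare the outputs with the true losses. We have $\Lambda_{\mathcal S}\le F_{\mathcal S}$ by convexity. Since $f_t\ge0$, we also have $f_t\ge\max\{0,\Gamma_t\}$. Hence $\hat F\le F_{\mathcal S}$ for every minibatch that does not take the curved exit. For the $k$th minibatch that takes the curved exit, put

$$N_k=\frac{60\lambda}{s_\tau}D_\tau(u),\qquad d_k=D_{\mathcal S}(u),$$

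so that $\hat F(u)=F_{\mathcal S}(u)+N_k-d_k$. Set $N_k=d_k=0$ if there is no such minibatch, and let $\Delta=\sum_{k=1}^T(N_k-d_k)$.

Let $j_*$ be the number of complete epochs. If $j_*<J$, the remaining rounds belong to epoch $j_*$, to which the second case of (3.6) applies. If $j_*=J$, the remaining rounds contribute at most $T\ell_0\le2^JR$ to the regret. In both cases,

$$\mathrm{Reg}_T(u)\le-\sum_{j=0}^{j_*-1}2^jR+2^{j_*}R+\Delta=R+\Delta\qquad\text{on }\mathcal E.\tag{3.7}$$

It remains to control $\Delta$. Let $\mathcal G_k$ be the history up to the moment at which $\tau$ is drawn in the $k$th curved exit. It determines $d_k$, and the exit condition gives

$$\mathbb E[N_k\,|\,\mathcal G_k]=\frac{60\lambda}{\sum_{t\in\mathcal S}s_t}\sum_{t\in\mathcal S:\,s_t>0}D_t(u)\le\frac{d_k}\kappa.\tag{3.8}$$

This holds whether or not the minibatch is reliable, so $\mathbb E\Delta\le0$. By (2.9) and (3.1), we always have $\mathrm{Reg}_T(u)-\Delta\le T(\rho+2\Omega)$. Lemma 3.2 and (3.7) now yield

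$$\mathbb E\,\mathrm{Reg}_T(u)\le\mathbb E[\mathrm{Reg}_T(u)-\Delta]\le R+T(\rho+2\Omega)\,\mathbb P[\mathcal E^c]\le R+1.\qquad∎$$

Because the sampled curvature terms are nonnegative, a larger $\kappa$ gives a bound that holds with high probability.

THEOREM 3.5. *Let Assumptions* 1–4 *hold, let $\delta\in(0,1/2]$, and set $\kappa=8(1+\lceil\log_2(2\Omega T)\rceil)$. Run $\nu=\lceil\log_2(1/\delta)\rceil$ independent copies of BQNG. Average their predictions, giving a copy with cumulative loss $A$ a weight proportional to $e^{-A}$. Then, with probability at least $1-\delta$,*

$$\max_{u\in\Theta}\mathrm{Reg}_T(u)\le C\,n\big(\ell_0^2+\log(2n)\log^2T\big)\log^3(\Omega T)+\log\nu.\tag{3.9}$$

*Proof.* See Appendix D. ∎

*Remarks.* The regret is optimal up to logarithmic factors. To see this, take binary logistic regression with $T\ge n$ and $B\ge\sqrt n\log(2n)$. Let the first $n$ inputs be the coordinate vectors, let the others be zero, and let the targets be fair coins. On the first $n$ rounds every learner has expected loss at least $n\log2$, while the best comparator has loss at most $1/2$. The learner gains nothing in expectation afterwards. A logarithmic dependence on $B$ is also necessary [8].

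The use of mixtures in (2.5) cannot be avoided. A learner that commits to one parameter vector before seeing $x_t$ cannot have regret polynomial in $B$ and polylogarithmic in $T$ [11].

With exact sampling, the law of the predictions is unchanged by an invertible affine change of the parameter. BQNG thus shares this invariance with the natural gradient method.

## 4. Applications.

We report no numerical experiments. Instead, we work out the consequences of Theorem 3.4 for three learning tasks. The regret bounds have high-probability versions by Theorem 3.5.

### 4.1. Softmax regression and other likelihood models.

Consider $c$ classes and inputs in $\mathbb R^d$ with $\|x_t\|\le1$, so that $n=cd$. Let $\Theta$ be the Frobenius ball of radius $B\ge1$. The gradients have norm at most $\sqrt2$, so the assumptions hold with $\Omega=3B$ and $\ell_0=\log c$. Each evaluation or inner product in round $t$ costs $O(c(1+\mathrm{nnz}(x_t)))$, where $\mathrm{nnz}$ counts nonzero entries.

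COROLLARY 4.1. *In softmax regression, expected regret*

$$O\big(n(\log^2c+\log(2n)\log^2T)\log(BT)\big)$$

*is attainable on every fixed sequence in total time*

$$O\Big(c\log(nBT)\sum_{t=1}^T(1+\mathrm{nnz}(x_t))\Big)+\mathrm{poly}(n,\log(BT)).$$

For comparison, FOLKLORE [1] has regret linear in the norm bound and takes order $d^2c^3$ operations per round. The row for BQNG in Table 1 follows in the same way as Corollary 4.1.

The proof uses no special property of the softmax function. It therefore also covers probit regression and log-linear models with a tractable likelihood. Nonsmooth models are covered as well. For example, let $z\in[0,1]$ and $p_\theta(z|x)=(2b)^{-1}e^{-|z-\langle\theta,x\rangle|/b}$ with $b\le1/2$. Take $\mathcal H$ to be the densities bounded by $1/(2b)$, take $\ell(h,z)=-\log(2b\,h(z))$, and let $h_0$ be uniform on $[0,1]$. Then $\ell_0=\log(1/(2b))$ and $\Omega=2B/b$, so the regret depends only polylogarithmically on the noise scale $b$.

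### 4.2. One-pass estimation.

Suppose that the samples are independent and identically distributed. The model need not be well specified. Choose $t$ uniformly from $\{1,\dots,T\}$, and let $\hat h(\cdot)$ be the prediction rule used in round $t$. It is a mixture of $h_0$ and at most $m+1$ members of the model.

COROLLARY 4.2. *With $R$ as in Theorem* 3.4 *and $(x,z)$ a fresh sample,*

$$\mathbb E\,\ell(\hat h(x),z)\le\inf_{u\in\Theta}\mathbb E\,\ell(h(u,x),z)+\frac{R+1}T.$$

*Proof.* The rule used in round $t$ is independent of $(x_t,z_t)$, so the left-hand side equals $T^{-1}\mathbb E\sum_t\hat\ell_t$. Apply Theorem 3.4 conditionally on the data. ∎

An efficient estimator in a regular, well-specified model has asymptotic excess log-loss $n/(2T)$. Corollary 4.2 matches this up to logarithmic factors at every sample size, with no condition on the eigenvalues of the Fisher matrix.

### 4.3. Portfolio selection.

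Let $\mathcal H$ be the simplex of portfolios over $n+1$ assets, and let $\ell(h,z)=-\log\langle h,z\rangle$ for a nonzero return vector $z\ge0$ [6]. Rescaling $z$ does not change the regret, so we may assume that its largest entry is 1. Let $h_0$ be the uniform portfolio, and set $h(\theta,x)=\theta$ on

$$\Theta=(1-1/T)\mathcal H+h_0/T,$$

viewed as a convex body in its affine hull. On $\Theta$ we have $\langle\theta,z\rangle\ge1/((n+1)T)$. The assumptions therefore hold with $\ell_0=\log(n+1)$ and $\Omega=(n+1)T$. Restricting the comparator from $\mathcal H$ to $\Theta$ costs at most $-T\log(1-1/T)\le2\log2$.

COROLLARY 4.3. *On every fixed sequence of returns, expected regret $O(n\log(2n)\log^3(nT))$ against the best constantly rebalanced portfolio is attainable in total time $O(nT\log(nT))+\mathrm{poly}(n,\log T)$.*

No lower bound on the returns is assumed.

## 5. Related work.

The use of one random curvature term for an entire minibatch is taken from QNG [12]. Later work revised its limited-memory approximation [9]. Sketched Newton methods also take linear time per round, but their regret depends on the part of the spectrum that the sketch discards [23]. Recent full-matrix methods for exp-concave losses take order $n^2$ time per round [29]. Their regret depends on the exp-concavity constant in the parameter, which is of order $e^{-B}$ in logistic regression.

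The closest guarantees for logistic and softmax regression are those in Table 1. Foster et al. [8] proved a logarithmic dependence on $B$ and asked for a faster algorithm. The methods of [14, 15, 1] obtain their speed from quadratic lower bounds on the losses, which costs a factor $B$ in the regret.

For portfolios, the trade-off between time and regret was posed as an open problem in [27]. Linear time per round is known with regret of order $\sqrt{nT\log n}$ [26]. The methods of [24, 30] have regret of order $n^2$ up to logarithms. Regret $O(n\log T)$ is attained in [16] with time per round growing linearly in $T$, and in [32] with time per round independent of $T$, whose stated bounds are cubic or higher in $n$. These results hold for every sequence without randomization, and [16, 32] have fewer logarithmic factors than Corollary 4.3. Our improvement is the nearly linear amortized time.

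Several ingredients of the analysis have precedents. The mixture (2.5), the potential (3.2), and the volume argument (3.5) are standard for exponential weights [28, 10]. Centers computed by random walks appear in [3], and particles that are refreshed only when necessary appear in [5]. Keeping a linearization exactly and subsampling the remainder is the principle of variance reduction [17]. It was applied to online posterior sampling in [20], under smoothness, concentration, and drift assumptions. Log-concave concentration was used to sparsify sums of norms in [13]. Restarts paid for by negative regret occur in [4, 24, 30]. The contribution here is the set of exit rules and surrogates that gives a surplus in every minibatch for arbitrary convex losses (Lemma 3.3), together with the use of this surplus to bound the running time.

## 6. Concluding remarks.

We have shown that log-concave models can be learned with near-optimal regret at a cost per sample within a logarithmic factor of gradient descent, apart from an overhead that is polynomial in the dimension. The scale of the problem enters both the regret and the running time only through its logarithm. In this sense the aim of the quasi-natural gradient approach is attainable with one curvature term per minibatch.

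Three questions remain open. The first is whether the sampler can be replaced by linear algebra, so that the overhead becomes a polynomial of low degree. The second is whether the factor $\log n\log^2T$, which comes from the contraction (2.4), can be removed. The third is whether the same bounds hold when the data may depend on past predictions.

## Appendix A. Proof of Lemma 3.1.

One-dimensional marginals of a log-concave density are log-concave. A log-concave real random variable $Y$ with mean 0 and variance 1 has density at most 1 and satisfies $\mathbb P[Y\ge0]\ge1/e$ and $\mathbb P[|Y|\ge y]\le e^{1-y}$ [22, section 5]. The tail bound gives $\mathbb E|Y|^k\le e\,k!$, and hence

$$\mathbb Ee^{sY}\le1+e\sum_{k\ge2}|s|^k\le1+6s^2\qquad\text{for }|s|\le1/2.\tag{A.1}$$

Put $\bar\Gamma=\Gamma-\mathbb E_\pi\Gamma$. This variable has standard deviation $\|a\|_\Sigma$, and the Cauchy–Schwarz inequality gives $|\mathbb E_\pi\Gamma|\le\|a\|_\Sigma/\sigma$. Note that $\sigma\ge100$.

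(a) The case $a=0$ is trivial. Otherwise let $Y=\bar\Gamma/\|a\|_\Sigma$. Then

$$\pi(\Gamma\ge\|a\|_\Sigma/20)\ge\mathbb P[Y\ge0.06]\ge1/e-0.06>0.3.$$

(b) After an affine change of variables, $\Sigma=I$ and $\theta_0=0$. Let $\mathbb B$ be the closed unit ball. Suppose that a point of $\frac1{20}\mathbb B$ lies outside $K$. Separation gives a unit vector $a$ with $\langle a,u\rangle<1/20$ on $K$, and part (a) gives $\pi(K)\le0.7$, a contradiction. Thus $\frac1{20}\mathbb B\subset K$.

Take $r=\psi\log(100T)$. Since $K$ is convex, $0\in K$, and $\rho\ge1+20r$, we have

$$K+r\mathbb B\subset(1+20r)K\subset\rho K.$$

By Fact 2, the complement of $\rho K$ has measure at most $1/(100T)$.

(c) By (A.1), $\mathbb E_\pi e^{-\beta\bar\Gamma}\le1+6\beta^2\sigma^2=1+\beta$. By Chebyshev's inequality, the event $\{N\ge y,\ \bar\Gamma\le6\sigma\}$ has probability at least $0.23-1/36>0.2$. On this event, since $\beta y\le1$,

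$$e^{-\beta\bar\Gamma}\big(1-e^{-\beta N}\big)\ge e^{-1/\sigma}(1-1/e)\beta y\ge\beta y/2.$$

The left-hand side is nonnegative everywhere, so

$$\mathbb E_\pi e^{-\beta(\bar\Gamma+N)}\le1+\beta-\beta y/10\le e^{\beta(1-y/10)}.$$

Together with $\mathbb E_\pi\Gamma\ge-1$, this proves the claim.

## Appendix B. Proof of Lemma 3.2.

Condition on the history before a minibatch. This fixes $t_0$ and $\pi$. Assume first that the samples are exact.

Each coordinate of $\Sigma^{-1/2}(\theta_0-\mu)$ is an average of $M$ independent variables satisfying (A.1). By the Chernoff bound, its absolute value exceeds $\epsilon\in(0,6]$ with probability at most $2e^{-M\epsilon^2/24}$. Taking $\epsilon=1/(\sigma\sqrt n)$ shows that (R1) fails with probability at most $2ne^{-m}$.

Now condition also on a center that satisfies (R1). By Assumption 4, the at most $3T$ functions in (R2) are then fixed, and $\xi_1,\dots,\xi_m$ are independent with law $\pi$. For each such function $\varphi$, apply the Dvoretzky–Kiefer–Wolfowitz inequality [25]. Except with probability $2e^{-m/1250}$, the empirical distribution function of the $\varphi(\xi_i)$ is uniformly within $0.02$ of the true one, and the same then holds for the left limits. At least a quarter of the values are at least $Q(\varphi)$, and at least three quarters are at most $Q(\varphi)$. Hence (R2) fails with probability at most $6Te^{-m/1250}$.

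For (R3), define

$$q_t=\min\{q:\pi(D_t\le q)\ge0.73\},\qquad K_t=\{u\in\Theta:D_t(u)\le q_t\}.$$

Assumption 2 makes $D_t$ Lipschitz on $\Theta$, so $K_t$ is closed and convex. It does not depend on the $\xi_i$. By Lemma 3.1(b) and a union bound, each probe lies in all the sets $K_t$ with probability at least $0.99$. By Hoeffding's inequality, at least $0.97m$ probes do so, except with probability $e^{-m/1250}$. Under (R2) we have $q_t\le Q(D_t)$, and (R3) follows.

Approximate sampling changes the probability of any event by at most $(M+m)\varepsilon=e^{-m}$. A minibatch is therefore unreliable with conditional probability at most $(2n+6T+2)e^{-m/1250}$. There are at most $T$ nonempty minibatches, and (2.8) completes the proof.

## Appendix C. Proof of Lemma 3.3.

We first bound the loss of the learner. Let $\mathcal S'$ be an initial segment of $\mathcal S$, and write $A(\mathcal S')=\sum_{t\in\mathcal S'}\hat\ell_t$. Drop the first term in (3.1) and multiply over $\mathcal S'$. The normalizing constants in (2.5) telescope, and $(1-1/T)^T\ge1/4$. Hence

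$$A(\mathcal S')\le\log4-\log\sum_{i=0}^m\bar w_ie^{-F_{\mathcal S'}(\theta_i)}\le F_{\mathcal S'}(\theta_0)+3.\tag{C.1}$$

Next we bound the gradients. If $\varphi=\langle a,\cdot-\theta_0\rangle$ is one of the affine functions in (R2), then

$$\|a\|_\Sigma\le20\,Q(\varphi).\tag{C.2}$$

Otherwise Lemma 3.1(a) would give $\pi(\varphi>Q(\varphi))\ge0.3$, contradicting (R2).

Let $G_{\mathcal S'}$ denote the gradient of $\Gamma_{\mathcal S'}$, and let $\mathcal S^-$ be the set of rounds of the minibatch in which no exit was taken. Either $\mathcal S^-$ is empty or the drift test failed in its last round. By (C.2),

$$\|G_{\mathcal S^-}\|_\Sigma\le1400\kappa\rho\lambda=\sigma\lambda/2.$$

If the minibatch ends by the curved or the drift exit, then the steep test failed in its last round. The last gradient then obeys the same bound, and so $\|G_{\mathcal S}\|_\Sigma\le\sigma\lambda$.

In all cases, therefore, $\hat F=\Lambda_{\mathcal S'}+N$ with $\mathcal S'\in\{\mathcal S^-,\mathcal S\}$, $N\ge0$, and $\|G_{\mathcal S'}\|_\Sigma\le\sigma\lambda$. Suppose that $\pi(N\ge y\lambda)\ge0.23$ for some $y\in[0,1/\beta]$. Applying Lemma 3.1(c) to $\Gamma_{\mathcal S'}/\lambda$ and $N/\lambda$ gives

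$$\Psi(L+\hat F)-\Psi(L)=-\frac\lambda\beta\log\mathbb E_\pi e^{-\beta\hat F/\lambda}\ge F_{\mathcal S'}(\theta_0)+\lambda\Big(\frac y{10}-2\Big).\tag{C.3}$$

We now bound the surplus $\Psi(L+\hat F)-\Psi(L)-A(\mathcal S)$ in each case, using $\lambda,\kappa,\rho\ge1$.

*Steep exit.* Here $\mathcal S'=\mathcal S^-$ and $N=\max\{0,\Gamma_t\}$. By the exit condition and (R2), we may take $y=70\rho$. By (C.1) and (3.1), $A(\mathcal S)\le F_{\mathcal S^-}(\theta_0)+3+\rho$. The surplus is at least $\lambda(7\rho-2)-3-\rho\ge\lambda(6\rho-5)\ge\lambda$.

*Curved exit.* Here $\mathcal S'=\mathcal S$ and $N=60\lambda D_\tau/Q(D_\tau)$. By (R2), we may take $y=60$, whichever $\tau$ is drawn. By (C.1), the surplus is at least $4\lambda-3\ge\lambda$.

*Drift exit.* Here $\mathcal S'=\mathcal S$, $N=0$, and $y=0$. At least $m/4$ probes satisfy

$$\Gamma_{\mathcal S}(\theta_i)=\Gamma_{\mathcal S}(\xi_i)/\rho\le-70\kappa\lambda.$$

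The curved test failed. By (R3), at least $0.22m$ of these probes therefore also satisfy

$$D_{\mathcal S}(\theta_i)\le\sum_{t\in\mathcal S}(s_t+1/T)\le60\kappa\lambda+1.$$

Their initial weights $\bar w_i$ add up to at least $0.11$, and $\log(4/0.11)<4$. The first inequality of (C.1) gives

$$A(\mathcal S)\le F_{\mathcal S}(\theta_0)-10\kappa\lambda+5\le F_{\mathcal S}(\theta_0)-5\lambda.$$

The surplus is at least $3\lambda$.

*Unfinished minibatch.* Here $\mathcal S'=\mathcal S=\mathcal S^-$, $N=0$, and $y=0$. By (C.1), the surplus is at least $-2\lambda-3\ge-5\lambda$.

## Appendix D. Proof of Theorem 3.5.

By Assumption 4, we may fix a minimizer $u$ of $\sum_tf_t$ over $\Theta$ before the run. Consider one copy, with the notation of the proof of Theorem 3.4. For $i=0,1,\dots,\lceil\log_2(2\Omega T)\rceil$, define

$$Z_i=\sum_{k=1}^TN_k\,\mathbb I\{d_1+\dots+d_k\le2^i\}.$$

The $k$th indicator is determined by $\mathcal G_k$, so (3.8) gives $\mathbb EZ_i\le2^i/\kappa$. There are $\kappa/8$ values of $i$. By Markov's inequality and a union bound, $Z_i\le2^{i-1}$ holds for all of them with probability at least $3/4$.

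On this event, let $i\ge0$ be the smallest integer with $\sum_kd_k\le2^i$. It lies in the above range by (2.9). Then

$$\sum_kN_k=Z_i\le2^{i-1}\le\max\Big\{\frac12,\ \sum_kd_k\Big\},$$

so $\Delta\le1/2$. Since $\mathbb P[\mathcal E^c]\le1/4$, (3.7) shows that the copy has regret at most $R+1/2$ with probability at least $1/2$.

By independence, some copy has regret at most $R+1/2$ with probability at least $1-2^{-\nu}\ge1-\delta$. By Assumption 1 and the telescoping argument used for (C.1), the total loss of the averaged predictions exceeds that of the best copy by at most $\log\nu$. Substituting the value of $\kappa$ into (2.7) gives (3.9).
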